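# Exact Erasure of the Label by $\ell_0$ Attacks for General Noise Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary may overwrite $k$ of the $d$ samples $x_i=yc/\sqrt d+z_i$ of a binary label $y$. Delgosha, Hassani and Pedarsani showed that the optimal robust error tends to $1/2$ when $k>d^{1/2+\epsilon}$. We ask when it is *equal* to $1/2$, that is, when the adversary can make the data exactly independent of the label. We prove that the least such budget is $(c\mathcal J_q+o(1))\sqrt d$, for an explicit functional $\mathcal J_q$ of the noise density. This functional is finite if and only if the score of the noise has an exponential moment. In general, exact erasure occurs at a second threshold, strictly above the one at which the error tends to $1/2$, and it can require $d/2$ changes. For Gaussian noise the two thresholds coincide. The main tool is a coupling theorem that gives a single-letter formula for the $\infty$-Wasserstein distance between i.i.d. laws in the Hamming metric. We also show that lookahead does not help the adversary to first order when the score is bounded, while it can help for Gaussian noise.

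## 1 Introduction

A sparse, or $\ell_0$, attack replaces a few input coordinates by arbitrary values. The fundamental limits of classification under such attacks were studied by Delgosha, Hassani and Pedarsani, first for Gaussian mixtures [DHP21] and then for samples $x_i=yc/\sqrt d+z_i$ with a general noise density [DHP22]. In the latter model, a budget of $d^{1/2-\epsilon}$ is asymptotically harmless, while a budget of $d^{1/2+\epsilon}$ drives the optimal robust error to $1/2$.

The attack in [DHP22] applies a maximal coupling to each sample separately. The number of changes is then random. When it exceeds the budget, the attack gives up and forwards the clean data, so the label still leaks with small probability. This paper asks what it costs to remove the leak:

*What is the least budget with which the adversary can make the data exactly independent of the label, without ever exceeding the budget?*

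The distinction matters if the classifier may abstain, or if it sees many attacked vectors with the same label. We show that below this budget the label can be recovered reliably in both situations.

Robust testing theory, from Huber [Hub65] and Rieder [Rie78] to recent work on adaptive contamination [BV24, VPJ26], compares such problems with contamination of the one-sample law. Under a hard budget this comparison has a small failure probability, so it does not answer our question. The reduction of robust error to a coupling problem is due to [BCM19, PJ20], and exact erasure is a form of symmetrizability in the sense of [CN88].

The closest results that we know are those of Yu and Tan [YT17] and Yu [Yu19]. For fixed $P$ and $Q$, Yu finds the exponential rate of the least probability that a coupling of $P^{\otimes d}$ and $Q^{\otimes d}$ costs more than $\alpha d$. His rate compares relative entropy balls of equal radius around $P$ and $Q$, which motivates the distance $\rho$ defined below. However, even an infinite rate does not make that probability zero. Moreover, our $P$ and $Q$ depend on $d$, and our budget is $o(d)$.

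Our contributions are the following.

- We determine the least number of coordinates in which two i.i.d. vectors must be allowed to differ under an exact coupling. The bounds are non-asymptotic and make no assumption on the two laws (Theorem 4).
- We deduce the threshold for exact erasure, with its sharp constant, under weaker regularity than in [DHP22] (Theorem 1).
- We show that exactness is free to first order for Gaussian noise, and costs a constant factor for the density proportional to $e^{-z^4}$. For another density satisfying all the assumptions of [DHP22], it raises the budget to $d/2$ (Theorem 5).
- We show that an adversary who must output each sample before seeing the next attains the same threshold when the score is bounded. For Gaussian noise, it needs $\lfloor\sqrt d\rfloor$ changes however weak the signal is (Theorem 6).

We use the following notation. Logarithms are natural, $t_+=\max(t,0)$, and $\operatorname{osc}g=\sup g-\inf g$. Vectors and product measures are in boldface. For $B\subseteq\mathbb R^d$, we write $B_m$ for the set of points that differ from some point of $B$ in at most $m$ coordinates. If $B$ is $\sigma$-compact then so is $B_m$, and if $B$ is compact then $B_m$ is closed.

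## 2 Problem Formulation

The label $y$ is uniform on $\{\pm1\}$, and $x_i=y\mu+z_i$ for $1\le i\le d$. Here $\mu>0$, and the $z_i$ are i.i.d. with a known density $q$ and independent of $y$. Let $P$ and $Q$ be the laws of $x_i$ given $y=-1$ and $y=+1$, and let $\mathbf P=P^{\otimes d}$ and $\mathbf Q=Q^{\otimes d}$. The optimal robust error is
$$
\mathcal L^*(k)=\inf_{\mathcal C}\ \mathbb P\big(\exists\,\mathbf x':\ \|\mathbf x'-\mathbf x\|_0\le k,\ \mathcal C(\mathbf x')\ne y\big),
$$
where the infimum is over Borel classifiers. The event is analytic, hence universally measurable. Constant classifiers give $\mathcal L^*(k)\le1/2$. We study
$$
k_d^*=\min\{k:\mathcal L^*(k)=1/2\}.
$$

An *attack with budget $k$* is a Borel function $\mathbf x'$ of $y$, $\mathbf x$ and an independent random seed, such that $\|\mathbf x'-\mathbf x\|_0\le k$ almost surely. It is *perfect* if $\mathbf x'$ is independent of $y$.

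Let $W(\mathbf P,\mathbf Q)$ be the least integer $m$ such that some coupling of $\mathbf P$ and $\mathbf Q$ differs in at most $m$ coordinates almost surely. This is the $\infty$-Wasserstein distance for the Hamming metric. The next lemma is essentially the duality of [BCM19, PJ20], and is proved in Appendix A.

**Lemma 1.** *We have $k_d^*=\lceil W(\mathbf P,\mathbf Q)/2\rceil$, and a perfect attack with budget $k$ exists if and only if $k\ge k_d^*$. If $k<k_d^*$, the common label of $n$ conditionally independent vectors, each attacked with budget $k$, can be recovered with error exponentially small in $n$.*

## 3 Main Results

**Assumption 1.** The density $q$ is locally absolutely continuous, and $\int|q'|<\infty$.

By the Cauchy–Schwarz inequality, this follows from the first of the four assumptions in [DHP22]. Let $Z\sim q$, and let $S=-q'(Z)/q(Z)$ be the score, so that $\mathbb ES=0$. Write $\mathcal I_q=\mathbb ES^2$ for the Fisher information and $\mathcal T_q=\frac12\mathbb E|S|$. Define
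$$
\mathcal J_q=\inf\Big\{\gamma>0:\ \mathbb E(\pm S-\gamma\lambda)_+\le\frac{\gamma\lambda}{e^\lambda-1}\ \text{ for both signs and all }\lambda>0\Big\},\tag{1}
$$
with $\inf\emptyset=\infty$.

**Theorem 1.** *Let Assumption 1 hold and let $\mu=c/\sqrt d$ with $c>0$. Then*
$$
\lim_{d\to\infty}\frac{k_d^*}{\sqrt d}=c\mathcal J_q .
$$
*More precisely:*

1. *If $\limsup k_d/\sqrt d<c\mathcal J_q$, then $\mathcal L^*(k_d)<1/2$ for large $d$. Moreover, there are $a>0$, a label $y_0$ and sets $\mathcal E_d$ such that, for large $d$, every attack with budget $k_d$ satisfies*
$$
\mathbb P(\mathbf x'\in\mathcal E_d)>0,\qquad \mathbb P(y\ne y_0\mid\mathbf x'\in\mathcal E_d)\le e^{-a\sqrt d}.
$$
2. *If $\mathcal J_q<\infty$, there is a perfect attack with budget $c\mathcal J_q\sqrt d+O(d^{1/4}\sqrt{\log d})$.*

Below the threshold, therefore, some possibly rare observations identify the label almost with certainty, whatever the attack. Above it, the adversary can leave no information at all. The proof, given in Appendix E, combines Theorems 2, 3 and 4.

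**Remark 1.** The threshold for $\mathcal L^*(k_d)\to1/2$ is the classical one, $c\mathcal T_q\sqrt d$ (cf. [Rie78]). To see this, let $k_d/\sqrt d\to\kappa$. The coordinatewise maximal coupling has a binomial number of mismatches, with mean at most $2c\mathcal T_q\sqrt d$. If $\kappa>c\mathcal T_q$, the two coupled vectors can therefore be moved to a common point with probability tending to one. If $\kappa<c\mathcal T_q$, thresholding the number of samples in $\{q'<0\}$ keeps the error away from $1/2$, by the central limit theorem.

### 3.1 A One-Sample Distance

For arbitrary Borel probability measures $P,Q$ on $\mathbb R$, define
$$
\Delta(g)=\log\mathbb E_Qe^g-\log\mathbb E_Pe^g,\qquad \rho(P,Q)=\sup_g\frac{|\Delta(g)|}{\operatorname{osc}g},
$$
where $g$ ranges over bounded nonconstant Borel functions. Then $\rho$ is symmetric and $\rho\le1$. Small multiples of indicators show that $\rho\ge d_{\rm TV}$. By definition,
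$$
\mathbb E_Qe^g\le e^{\rho(P,Q)\operatorname{osc}g}\,\mathbb E_Pe^g.\tag{2}
$$
The following theorem, proved in Appendix B, identifies $\mathcal J_q$ as the infinitesimal form of $\rho$.

**Theorem 2.** *Let Assumption 1 hold, and let $P,Q$ be the laws of $Z-\mu$ and $Z+\mu$. Then $\rho(P,Q)\le2\mu\mathcal J_q$, and $\rho(P,Q)/(2\mu)\to\mathcal J_q$ as $\mu\to0$. Furthermore,*
$$
\mathcal J_q\ge\max\Big\{\mathcal T_q,\ \frac1\pi\sqrt{3\mathcal I_q/2}\Big\},
$$
*and $\mathcal J_q<\infty$ if and only if $\mathbb Ee^{t|S|}<\infty$ for some $t>0$.*

### 3.2 Achievability: Evidence That Survives Every Attack

Thresholding a sum of bounded scores suffices on the classifier's side. The proof is in Appendix C.

**Theorem 3.** *Let $P,Q$ be arbitrary, and suppose that a bounded Borel $g$ satisfies*
$$
K:=\exp\big(d\Delta(g)-2k\operatorname{osc}g\big)>1.
$$
*Then there is a set $\mathcal E=\{\mathbf x:\sum_ig(x_i)>r\}$ such that the classifier answering $+1$ exactly on $\mathcal E$ has robust error below $1/2$. Under every attack with budget $k$, the probability $\mathbb P(\mathbf x'\in\mathcal E\mid y=1)$ is positive and is at least $K\,\mathbb P(\mathbf x'\in\mathcal E\mid y=-1)$.*

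The same holds with the labels exchanged. In particular, $k_d^*\ge d\rho(P,Q)/2$.

### 3.3 Converse: Exact Couplings of Product Measures

The next theorem is our main technical result. It shows that, up to lower order terms, sums of bounded scores are the only obstruction to a perfect attack.

**Theorem 4.** *Let $\mathbf P=\bigotimes_{i=1}^dP_i$ and $\mathbf Q=\bigotimes_{i=1}^dQ_i$ be arbitrary product probability measures on $\mathbb R^d$, and let $R=\sum_i\rho(P_i,Q_i)$. Then*
$$
W(\mathbf P,\mathbf Q)\le\Big\lceil\big(\sqrt R+2\sqrt{\log(3d)}\big)^2\Big\rceil .
$$
*If the pair $(P_i,Q_i)$ does not depend on $i$, then also $W(\mathbf P,\mathbf Q)\ge R$.*

Thus $W(P^{\otimes d},Q^{\otimes d})\sim d\rho(P,Q)$ whenever $d\rho(P,Q)/\log d\to\infty$, uniformly in $P$ and $Q$. For comparison, the least *expected* number of mismatches is $d\cdot d_{\rm TV}(P,Q)$.

The proof, given in Appendix D, tensorizes (2) using a test function that decays doubly exponentially with the distance from a set. This gives Strassen's coupling condition up to a small error. The Loomis–Whitney inequality then removes the error at the price of one more coordinate.

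### 3.4 Exponential Family of Distributions

We now compare the thresholds $c\mathcal T_q\sqrt d$ and $c\mathcal J_q\sqrt d$. The proof is in Appendix F.

**Theorem 5.**

1. *For standard Gaussian noise, $\mathcal J_q=\mathcal T_q=1/\sqrt{2\pi}$.*
2. *If $\log q$ is a polynomial, then $\mathcal J_q<\infty$. For $q(z)\propto e^{-z^{2n}}$ we have $\mathcal J_q/\mathcal T_q\ge\frac23\sqrt{2n-1}$, so the thresholds differ for every $n\ge2$.*
3. *The density $q(z)\propto\exp(-e^{z^2})$ satisfies all four assumptions of [DHP22], yet $k_d^*=\lceil d/2\rceil$ for every $d$ and every $\mu>0$.*

**Remark 2.** Theorems 2, 4 and 5 also apply to the classes $\mathcal N(\pm\boldsymbol\mu,I_d)$ of [DHP21]. If $\|\boldsymbol\mu\|_1/\log d\to\infty$, a perfect attack exists with budget $(1+o(1))\|\boldsymbol\mu\|_1/\sqrt{2\pi}$. When $\|\boldsymbol\mu\|_\infty\to0$, the expected number of mismatches shows that this constant is optimal.

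### 3.5 Online Attacks

Call an attack *online* if $x_i'$ depends only on $y$, the seed and $x_1,\dots,x_i$. Let $k_d^{\rm on}$ be the least budget of an online perfect attack. The following is proved in Appendix G.

**Theorem 6.**

1. *If Assumption 1 holds, $S$ is bounded and $\mu=c/\sqrt d$, then $k_d^{\rm on}/\sqrt d\to c\mathcal J_q$.*
2. *If there is no finite $C$ with $Q\le CP$, then $k_d^{\rm on}\ge\lfloor\sqrt d\rfloor$.*

Part 1 covers Laplace, logistic and Student noise. Part 2 applies for every $\mu>0$ when $\log q$ is a polynomial. For standard Gaussian noise with $c=1$, about $0.4\sqrt d$ changes suffice with lookahead, and at least $\lfloor\sqrt d\rfloor$ are needed without it.

## 4 Conclusion

The budget at which an $\ell_0$ adversary erases the label exactly is governed by $\mathcal J_q$, which depends on the whole distribution of the score. It can agree to first order with the budget at which the error tends to $1/2$, exceed it by a constant factor, or be linear in $d$. Our perfect attacks come from a duality theorem, and we do not give an efficient way to sample them. We also leave open the order of $k_d^{\rm on}$ for Gaussian noise and the true second order term in Theorem 4.

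## A Proof of Lemma 1

We use the following result here and in Appendices D and G.

**Strassen's theorem** [Str65, Theorem 11]. *Let $\alpha,\beta$ be Borel probability measures on Polish spaces, and let $\mathcal R$ be a closed subset of the product. A coupling of $\alpha$ and $\beta$ concentrated on $\mathcal R$ exists if and only if, for every compact $B$,*
$$
\beta(B)\le\alpha\{s:(s,s')\in\mathcal R\text{ for some }s'\in B\}.
$$

Since $\|\cdot\|_0$ is lower semicontinuous, this gives
$$
W(\mathbf P,\mathbf Q)\le m\iff\mathbf Q(B)\le\mathbf P(B_m)\text{ for every compact }B.\tag{3}
$$

Suppose that $2k\ge W(\mathbf P,\mathbf Q)$. Take $\mathbf X\sim\mathbf P$ and $\tilde{\mathbf X}\sim\mathbf Q$ differing in at most $2k$ coordinates. Form $\mathbf V$ from $\mathbf X$ by copying $\tilde{\mathbf X}$ in the first $k$ mismatched coordinates, or in all of them if there are fewer. Then $\mathbf V$ is within distance $k$ of both vectors.

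Draw $\mathbf x'$ from the law of $\mathbf V$ given $\mathbf X=\mathbf x$ if $y=-1$, and given $\tilde{\mathbf X}=\mathbf x$ if $y=1$. This is a perfect attack. Any perfect attack forces $\mathcal L^*(k)=1/2$.

Suppose that $2k<W(\mathbf P,\mathbf Q)$. By (3), some compact $B$ has $\mathbf Q(B)>\mathbf P(B_{2k})$. The classifier answering $+1$ exactly on $B_k$ has robust error at most
$$
\tfrac12\big(1-\mathbf Q(B)+\mathbf P(B_{2k})\big)<\tfrac12 .
$$
Given $n$ vectors, the fraction of attacked vectors in $B_k$ lies between the fractions of clean vectors in $B$ and in $B_{2k}$. Threshold it at $\frac12(\mathbf Q(B)+\mathbf P(B_{2k}))$ and apply Hoeffding's inequality. ∎

## B Proof of Theorem 2

For bounded Borel $g$, put $\Psi_g(\theta)=\log\int e^{g(x)}q(x-\theta)\,dx$. Since $q'\in L^1$ and translation is continuous in $L^1$, this function is continuously differentiable. As $q'=0$ almost everywhere on $\{q=0\}$,
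$$
\Psi_g'(\theta)=\frac{\mathbb E[Se^{g(Z+\theta)}]}{\mathbb E[e^{g(Z+\theta)}]}.
$$
We claim that
$$
\mathcal J_q=\sup_g\frac{|\Psi_g'(0)|}{\operatorname{osc}g}.\tag{4}
$$
The supremum is at most $\gamma$ if and only if $\mathbb E[(\pm S-\gamma\lambda)G(Z)]\le0$ for both signs, every $\lambda>0$ and every Borel $G:\mathbb R\to[1,e^\lambda]$. The maximizing $G$ equals $e^\lambda$ where $\pm S>\gamma\lambda$, and equals $1$ elsewhere. Since $\mathbb ES=0$, the maximum is
$$
-\gamma\lambda+(e^\lambda-1)\,\mathbb E(\pm S-\gamma\lambda)_+ .
$$
Comparing with (1) proves (4).

Applying (4) to translates of $g$ gives $|\Psi_g'(\theta)|\le\mathcal J_q\operatorname{osc}g$ for all $\theta$. Since $\Delta(g)=\Psi_g(\mu)-\Psi_g(-\mu)$, we obtain $\rho\le2\mu\mathcal J_q$. For each fixed $g$ we have $\Delta(g)/(2\mu)\to\Psi_g'(0)$, so (4) also gives $\liminf\rho/(2\mu)\ge\mathcal J_q$.

Let $\gamma$ be admissible in (1). Letting $\lambda\to0$ gives $\mathcal T_q=\mathbb ES_+\le\gamma$. Also,
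$$
\mathcal I_q=2\int_0^\infty\big[\mathbb E(S-t)_++\mathbb E(-S-t)_+\big]dt\le4\gamma^2\int_0^\infty\frac{\lambda\,d\lambda}{e^\lambda-1}=\frac{2\pi^2\gamma^2}3 .
$$
Markov's inequality gives $\mathbb P(\pm S>\gamma(\lambda+1))\le\lambda/(e^\lambda-1)$, so $S$ has an exponential moment.

Conversely, suppose that $M=\mathbb Ee^{t|S|}<\infty$, and let $\gamma=M/t$. Using $x_+\le e^{tx}/t$ and $M\ge1$,
$$
\mathbb E(\pm S-\gamma\lambda)_+\le\gamma e^{-\lambda}\le\frac{\gamma\lambda}{e^\lambda-1}.
$$
Hence $\mathcal J_q<\infty$. ∎

## C Proof of Theorem 3

Let $\lambda=\operatorname{osc}g$ and $G(\mathbf x)=\sum_ig(x_i)$. An attack changes $G$ by at most $k\lambda$. Put
$$
\alpha(r)=\mathbf Q(G>r+k\lambda),\qquad\beta(r)=\mathbf P(G>r-k\lambda).
$$
By Fubini's theorem,
$$
\int e^r\alpha(r)\,dr=e^{-k\lambda}(\mathbb E_Qe^g)^d=Ke^{k\lambda}(\mathbb E_Pe^g)^d=K\int e^r\beta(r)\,dr.
$$
Hence some $r$ satisfies $\alpha(r)>0$ and $\alpha(r)\ge K\beta(r)$.

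Under any attack, the event $G(\mathbf x')>r$ has probability at least $\alpha(r)$ given $y=1$, and at most $\beta(r)$ given $y=-1$. Likewise, the robust error is at most $\frac12(1-\alpha(r)+\beta(r))<\frac12$. ∎

## D Proof of Theorem 4

We need two lemmas, whose proofs follow that of the theorem. Write $\rho_i=\rho(P_i,Q_i)$.

**Lemma 2.** *Let $0<\eta<1$. Suppose that a Borel function $u:\mathbb R^d\to(0,\infty)$ satisfies $u(\mathbf x)\le(1+\eta)u(\mathbf x')$ whenever $\|\mathbf x-\mathbf x'\|_0\le1$. Then*
$$
\mathbb E_{\mathbf Q}e^{-u}\le\mathbb E_{\mathbf P}e^{-\theta u},\qquad\theta=\prod_{i=1}^d(1-\eta\rho_i).
$$

**Lemma 3.** *If $d\ge2$, $\mathbf P$ is a product probability measure and $A$ is $\sigma$-compact, then $\mathbf P(A_1)\ge\mathbf P(A)^{1-1/d}$.*

*Proof of Theorem 4.* For the lower bound, take a coupling that differs in at most $W$ coordinates. The two values of $\sum_ig(x_i)$ differ by at most $W\operatorname{osc}g$. Taking exponential moments gives $d|\Delta(g)|\le W\operatorname{osc}g$ for every $g$, so $R\le W$.

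For the upper bound, we may assume that $d\ge2$ and $R>0$. Let $m$ be the claimed bound, and set
$$
\ell=2\log(3d),\qquad v=\sqrt{\ell/(2R)},\qquad\eta=\frac v{1+v}.
$$
Then
$$
m\ge(\sqrt R+\sqrt{2\ell})^2=(1+2v)(R+\ell/v).
$$
We have $\log(1+\eta)\ge\eta/(1+\eta)=v/(1+2v)$. Since $\rho_i\le1$, we also have $-\log\theta\le R\eta/(1-\eta)=Rv$. Therefore
$$
\theta(1+\eta)^m\ge e^\ell=9d^2.\tag{5}
$$

*Step 1.* We show that every $\sigma$-compact $B$ satisfies
$$
\mathbf P(B_m)\ge t:=\min\{\mathbf Q(B),1/2\}.\tag{6}
$$
Assume that $t>0$, and let $f(\mathbf x)$ be the Hamming distance from $\mathbf x$ to $B$. Lemma 2 applies to
$$
u(\mathbf x)=\frac{\log(1/t)}{2d}\,(1+\eta)^{f(\mathbf x)}.
$$
On $B$ we have $e^{-u}=t^{1/(2d)}$. Outside $B_{m-1}$ we have $f\ge m$, so $e^{-\theta u}\le t^{4d}$ by (5). Hence
$$
t^{1+1/(2d)}\le\mathbf P(B_{m-1})+t^{4d}.
$$
Since $t\le1/2$,
$$
t^{1+1/(2d)}-t^{1+1/d}=t^{1+1/d}\big(t^{-1/(2d)}-1\big)\ge\frac{t^2\log2}{2d}\ge\frac{t^2}{4d}\ge t^{4d}.
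$$
It follows that $\mathbf P(B_{m-1})\ge t^{1+1/d}$. Lemma 3 now gives $\mathbf P(B_m)\ge t^{1-1/d^2}\ge t$, which is (6). By the symmetry of $\rho$, (6) also holds with $\mathbf P$ and $\mathbf Q$ exchanged.

*Step 2.* Suppose that some compact $B$ has $\mathbf Q(B)>\mathbf P(B_m)$. By (6), $\mathbf P(B_m)\ge1/2$. The open set $A=\mathbb R^d\setminus B_m$ thus has $\mathbf P(A)\le1/2$, and $A_m$ is disjoint from $B$. The exchanged form of (6) gives
$$
1-\mathbf Q(B)\ge\mathbf Q(A_m)\ge\mathbf P(A)=1-\mathbf P(B_m),
$$
a contradiction. By (3), $W(\mathbf P,\mathbf Q)\le m$. ∎

*Proof of Lemma 2.* Fix all coordinates except the $i$th. On this line, $\operatorname{osc}u\le\eta\inf u$. By (2),
$$
\mathbb E_{Q_i}e^{-u}\le e^{\eta\rho_i\inf u}\,\mathbb E_{P_i}e^{-u}\le\mathbb E_{P_i}e^{-(1-\eta\rho_i)u}.
$$
Integrate over the other coordinates. Every positive multiple of $u$ satisfies the hypothesis of the lemma, so we may repeat this for $i=1,\dots,d$, replacing $Q_i$ by $P_i$ each time. ∎

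*Proof of Lemma 3.* Let $A^{(i)}$ be the set of points that agree with some point of $A$ outside coordinate $i$. The Loomis–Whitney inequality for product measures [Fin92] states that $\mathbf P(A)^{d-1}\le\prod_i\mathbf P(A^{(i)})$. Each $A^{(i)}$ is contained in $A_1$. ∎

## E Proof of Theorem 1

For part 1, let $\kappa=\limsup k_d/\sqrt d$. By (4), there is a fixed bounded $g$ with $c|\Psi_g'(0)|>\kappa\operatorname{osc}g$. Since $d\Delta(g)=(2c\Psi_g'(0)+o(1))\sqrt d$, there is $a>0$ such that, for large $d$,
$$
d|\Delta(g)|-2k_d\operatorname{osc}g\ge a\sqrt d .
$$
Apply Theorem 3, exchanging the labels if $\Psi_g'(0)<0$.

For part 2, Theorem 2 gives $R\le2c\mathcal J_q\sqrt d$, and the claim follows from Theorem 4 and Lemma 1. Together, the two parts give the limit, including the case $\mathcal J_q=\infty$. ∎

## F Proof of Theorem 5

The Gaussian case rests on the following inequality, which is proved at the end of this section.

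**Lemma 4.** *If $N$ is standard normal, then $\mathbb E\big|\sqrt{\pi/2}\,N-t\big|\le t\coth t$ for all $t>0$.*

*Proof of Theorem 5. Part 1.* Here $S$ is standard normal and $\mathcal T_q=1/\sqrt{2\pi}$. Take $\gamma=\mathcal T_q$ and $\lambda=2t$. By Lemma 4,
$$
\gamma^{-1}\mathbb E(\pm S-\gamma\lambda)_+=\mathbb E\big|\sqrt{\pi/2}\,S-t\big|-t\le t\coth t-t=\frac\lambda{e^\lambda-1}.
$$
So $\mathcal J_q\le\mathcal T_q$. The reverse inequality is in Theorem 2.

*Part 2.* If $\log q$ has degree $2n$, then the score is a polynomial of degree $2n-1$. It therefore has exponential moments, and $\mathcal J_q<\infty$ by Theorem 2.

For $q\propto e^{-z^{2n}}$, direct integration gives
$$
\mathcal T_q=q(0)=\frac1{2\Gamma(1+\frac1{2n})}<0.57,\qquad\mathcal I_q=(2n-1)\frac{\Gamma(1-\frac1{2n})}{\Gamma(1+\frac1{2n})}\ge2n-1.
$$
Here we used $0.88<\Gamma\le1$ on $[1,2]$ and $\Gamma\ge1$ on $(0,1]$. Theorem 2 gives $\mathcal J_q\ge0.38\sqrt{2n-1}$, and the claim follows.

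*Part 3.* The density is positive and smooth. Put $V=e^{Z^2}$. Then $\mathbb Ee^{V/2}<\infty$, and the first three derivatives of $\log q$ are bounded on $[Z-1,Z+1]$ by a constant times $V^2$. This gives the integrability conditions in Assumptions 1–3 of [DHP22]. By a union bound, the largest of $d$ absolute scores is $O(\log^2d)$ with probability tending to one, which is their Assumption 4.

Let $A=[z,z+\mu]$ with $z\ge\mu$, and let $g=\log(1/P(A))\mathbf 1_A$. Then $\mathbb E_Pe^g\le2$ and $\mathbb E_Qe^g\ge Q(A)/P(A)$, so
$$
\rho(P,Q)\ge1-\frac{\log(2/Q(A))}{\log(1/P(A))}.
$$
As $z\to\infty$, the numerator is at most $e^{z^2}+O(1)$ and the denominator is at least $e^{(z+\mu)^2}-O(1)$. Hence $\rho(P,Q)=1$. Theorem 4 gives $W(\mathbf P,\mathbf Q)=d$, and Lemma 1 completes the proof. ∎

*Proof of Lemma 4.* Denote the left side by $F(t)$, and put
$$
b(t)=e^{-t^2/\pi},\qquad a(t)=\frac{2t}\pi\int_0^1e^{-t^2s^2/\pi}\,ds.
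$$
The formula for the mean of a folded normal gives $F=b+ta$. Also $F'=a$, $a'=2b/\pi$, and $a(t)$ increases to $1$. By Jensen's inequality, $F>t$.

We first show that $D:=b+t^2-F^2$ is nonnegative. We have $D(0)=0$, and $D(\infty)=0$ because $0<F-t\le b$. Differentiation gives
$$
H(t):=\frac{D'(t)}{2t}=1-a^2-\frac{ab}t-\frac b\pi,\qquad H'(t)=\frac{2tb}{\pi^2}\Big[1-2\int_0^1(1-s^2)e^{-t^2s^2/\pi}ds\Big].
$$
The bracket increases strictly from $-1/3$ to $1$. So $H$ first decreases and then increases to $H(\infty)=0$. Since $H(0+)=1-3/\pi>0$, the function $H$ is first positive and then negative. Thus $D$ rises from zero and falls back to zero, and $D\ge0$.

Now let $p=t/F\in[0,1)$. Then $p(0)=0$, and $D\ge0$ gives $p'=b/F^2\ge1-p^2$. Hence $\operatorname{artanh}p(t)\ge t$, which is $F(t)\le t\coth t$. ∎

## G Proof of Theorem 6

For part 1, the adversary keeps a bounded account. The account gains at most $\delta$ per sample and pays one unit per change, and its balance stays independent of the output. A similar invariance is used for battery policies in smart meter privacy [LKM18]. The next lemma, proved at the end of this section, supplies one step.

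**Lemma 5.** *Let Assumption 1 hold, let $S$ be bounded, and let $0<\beta\le1/3$. There are $w<\infty$ and a probability measure $\omega$ on $[-w,w]$, depending only on $q$ and $\beta$, with the following property. If $\delta:=2\mu\mathcal J_qe^{4\beta}\le1$, there is a coupling of $(X,U)\sim P\otimes\omega$ and $(X',U')\sim Q\otimes\omega$ such that*
$$
U'\le U+\delta-\mathbf 1\{X\ne X'\}\quad\text{almost surely}.
$$
*The same holds with $P$ and $Q$ exchanged.*

*Proof of Theorem 6. Part 1.* Let $d$ be large enough that $\delta\le1$. Given i.i.d. samples from $P$, draw $U_0\sim\omega$ independently. Generate $(x_i',U_i)$ from $(x_i,U_{i-1})$ by the conditional law in Lemma 5, with fresh randomness each time.

By induction, $(x_1',\dots,x_i',U_i)\sim Q^{\otimes i}\otimes\omega$, independently of the later samples. By telescoping, the first $n$ steps make at most $n\delta+2w$ changes.

If $y=-1$, convert the first $\lceil d/2\rceil$ samples from $P$ to $Q$ in this way. If $y=1$, convert the other $\lfloor d/2\rfloor$ samples from $Q$ to $P$. The output has the same law under both labels, and the number of changes is at most $e^{4\beta}c\mathcal J_q\sqrt d+2w+1$. Let $d\to\infty$ and then $\beta\to0$. The matching lower bound is Theorem 1.

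*Part 2.* Fix $k$. Call the output of an online attack with budget $j$ on i.i.d. samples from $P$ a $(P,j)$*-sequence*, and similarly for $Q$. For $j=-1,0,\dots,k$, we construct a bounded Borel function $\psi_j$ of $(k+1)(j+1)$ coordinates such that
$$
\mathbb E\psi_j\ge1\ \text{ on every $(Q,k)$-sequence},\qquad\mathbb E\psi_j\le0\ \text{ on every $(P,j)$-sequence}.
$$
The function $\psi_k$ rules out an online perfect attack whenever $(k+1)^2\le d$, which proves the claim.

There are no $(P,-1)$-sequences, so take $\psi_{-1}=1$. Suppose that $\psi_{j-1}$ is given, with $|\psi_{j-1}|\le M$. By hypothesis, $P(A)/Q(A)$ can be made arbitrarily small with $Q(A)>0$. We can therefore choose sets $A^1,\dots,A^{k+1}$ successively so that
$$
c_iP(A^i)\le\frac1{2M(k+1)},\qquad\text{where }c_i=\prod_{l\le i}Q(A^l)^{-1}.
$$
Define
$$
T(\mathbf x)=\sum_{i=1}^{k+1}c_i\mathbf 1\{x_i\in A^i\},\qquad\psi_j(\mathbf x)=2T(\mathbf x)\,\psi_{j-1}(x_{k+2},x_{k+3},\dots)-1.
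$$

Consider a $(Q,k)$-sequence $\mathbf x'$. Conditionally on the seed and the first $k+1$ inputs, the remaining outputs again form a $(Q,k)$-sequence. Hence $\mathbb E\psi_j(\mathbf x')\ge2\mathbb ET(\mathbf x')-1$.

Let $\tau$ be the first index with $x_\tau'=x_\tau$. In the filtration generated by the seed and the inputs, $\tau$ is a stopping time with $\tau\le k+1$. The process $N_i=c_i\prod_{l\le i}\mathbf 1\{x_l\in A^l\}$ is a martingale with mean one, and $T(\mathbf x')\ge N_\tau$. Optional stopping gives $\mathbb ET(\mathbf x')\ge1$, so $\mathbb E\psi_j(\mathbf x')\ge1$.

Now consider a $(P,j)$-sequence, and condition in the same way. If one of the first $k+1$ samples was changed, the remainder is a $(P,j-1)$-sequence, so the conditional mean of $T\psi_{j-1}$ is nonpositive. Otherwise $T(\mathbf x')=T(\mathbf x)$. Therefore
$$
\mathbb E\psi_j(\mathbf x')\le2M\,\mathbb ET(\mathbf x)-1\le0 .
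$$
This completes the induction. ∎

*Proof of Lemma 5.* Suppose that $|S|\le M$. Then $0<\mathcal J_q<\infty$ by Theorem 2. Since $|q'|\le Mq$ almost everywhere, Grönwall's inequality shows that $q>0$ and that $\log q$ is $M$-Lipschitz. Hence
$$
e^{-2M\mu}P\le Q\le e^{2M\mu}P.\tag{7}
$$
Define a symmetric distribution function by $\phi(r)=\frac12\exp(1-e^{-\beta r})$ for $r\le0$, and $\phi(r)=1-\phi(-r)$ for $r>0$. Its derivative is continuous and at most $\beta/2$.

Let $h=\phi'/\phi$. For $r\le0$ we have $h=\beta e^{-\beta r}$. For $0<r\le2$ we have $h\le\beta$, and
$$
|(\log h)'|=\beta(e^{\beta r}-1)+h\le2\beta.
$$
So $\log h$ is $2\beta$-Lipschitz on $(-\infty,2]$. In Steps 1 and 2, $g$ is any Borel function with values in an interval $[a,a+1]$.

*Step 1.* We show that $\mathbb E_Q\phi(g)\le\mathbb E_P\phi(g+\delta)$. Suppose first that $a\le0$, and let $h_0$ be the minimum of $h$ on $[a,a+2]$. Then
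$$
\operatorname{osc}\log\phi(g)\le e^{4\beta}h_0,\qquad\phi(g+\delta)\ge e^{\delta h_0}\phi(g).
$$
The claim follows from (2) applied to $\log\phi(g)$, since $\rho(P,Q)e^{4\beta}\le\delta$. If $a>0$, apply the first case to $-g-\delta$ with $P$ and $Q$ exchanged, and use $\phi(-r)=1-\phi(r)$.

*Step 2.* Choose $w\ge2$ with $\mathcal J_q\beta e^{\beta(w-2)}\ge M$. Integrating $h$ gives
$$
\phi(r+\delta)\ge e^{2M\mu}\phi(r)\qquad\text{for }r\le1-w.\tag{8}
$$
Take a random variable with distribution function $\phi$, clip it to $[-w,w]$, and let $\omega$ be the resulting law. Its distribution function $\phi_w$ equals $0$ on $(-\infty,-w)$, equals $\phi$ on $[-w,w)$, and equals $1$ on $[w,\infty)$. We claim that
$$
\mathbb E_Q\phi_w(g)\le\mathbb E_P\phi_w(g+\delta).\tag{9}
$$
There are three cases.

- If $a<-w$, then (8) gives $\phi_w(g+\delta)\ge e^{2M\mu}\phi_w(g)$ pointwise, and (9) follows from (7).
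- If $a\ge w-1$, then (8) and symmetry give $1-\phi_w(g)\ge e^{2M\mu}(1-\phi_w(g+\delta))$ pointwise, and (9) again follows from (7).
- Otherwise $\phi_w(g)=\phi(g)$ and $\phi_w(g+\delta)\ge\phi(g+\delta)$, so Step 1 applies.

*Step 3.* The relation $u'\le u+\delta-\mathbf 1\{x\ne x'\}$ is closed. For a nonempty compact $B\subset\mathbb R\times[-w,w]$, let
$$
f(x)=\min_{(x',u')\in B}\big(u'+\mathbf 1\{x\ne x'\}\big).
$$
This function is lower semicontinuous, and $\operatorname{osc}f\le1$. We have $B\subseteq\{(x,u):u\ge f(x)\}$, and the points related to some point of $B$ are exactly those with $u\ge f(x)-\delta$. By the symmetry of $\omega$ and (9),
$$
(Q\otimes\omega)(B)\le\mathbb E_Q\phi_w(-f)\le\mathbb E_P\phi_w(-f+\delta)=(P\otimes\omega)\{u\ge f(x)-\delta\}.
$$
Strassen's theorem now gives the coupling. The argument is symmetric in $P$ and $Q$. ∎
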